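# A Short Convergence Proof for Model Fusion from Unauthorized Clients

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the federated learning algorithm FedUMF of Li, Chen and Yu, a client that is left out of one round stores its gradient and applies it if it is selected in the next. Their main theorem is an $O(1/t)$ bound on the mean squared error for strongly convex losses. We give a short proof of this theorem, with the same step sizes and constants. Jensen's inequality replaces the server's average by one random client, whose round consists of two gradient steps. Estimating these steps in turn gives the bound $8\sigma^2/(\mu^2t)$, from which the theorem follows. The proof uses neither smoothness nor a variance computation, and it covers every fusion coefficient in $(0,1]$.

**Keywords:** federated learning; stale gradients; strong convexity

**MSC:** 68W40; 90C15; 90C25

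## 1. Introduction

Federated learning (FL) trains one model on data held by many clients. To save communication, the standard algorithm FedAvg [1] collects updates from only $M$ of the $n$ clients in each round. Li, Chen and Yu [2] introduced FedUMF to put the other clients to work. An unselected client computes a gradient anyway. If it is selected one round later, it fuses that gradient into the global model before training.

Fusion complicates the analysis in two ways. The stored gradient is stale, and the fresh gradients are evaluated at points that differ between clients. The proof of the main result [2, Theorem 1] introduces an auxiliary average of all $n$ local models and computes the variance of sampling without replacement around it. It then expands the error of that average into five terms over three classes of clients, and controls the gradient differences by smoothness.

We avoid these steps. The squared error of an average is at most the average of the squared errors, so it suffices to follow one client. For that client, staleness and displacement each cost one application of the Cauchy–Schwarz inequality.

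This paper makes two contributions.

1. We prove [2, Theorem 1] in full from two short lemmas.
2. The same proof gives $\mathbb E\|\theta_t-\theta^*\|^2\le 8\sigma^2/(\mu^2t)$ for all $t\ge3$. This bound does not involve $n$, $M$ or the smoothness constant $L$, whereas the constants in [2] grow like $L^2M(n-M)/n$.

Section 2 discusses earlier work, and Section 3 recalls the algorithm. Section 4.1 proves the main theorem, Section 4.2 records a by-product for non-convex losses, and Section 5 concludes. Appendix A gives a supplement on the starting round, which the main theorem does not need.

## 2. Related Works

The closest work is [2], which contains the only earlier analysis of FedUMF known to us. Its separation of the averaged model from the sampling error parallels the analysis of FedAvg in [3]. We borrow from [3] the device of defining local updates for all clients, selected or not.

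The scalar recursion at which we arrive, and the induction that solves it, are classical for stochastic gradient descent (SGD) [4,5]. Ref. [6] treats a stale gradient by moving an inner product to the point where the gradient was computed, and our Lemma 1 is an instance of that idea. Ref. [7] analyzes incremental subgradient methods by comparing each loss at a displaced point with its value at a common point, as we do in Lemma 2. More recently, Ref. [8] obtains an $O(1/t)$ rate for FL with stale gradients, assuming smooth losses and delays that are independent across clients. Its update has no fusion step.

Our contribution is the reduction of FedUMF to these elementary estimates. No result of the cited papers is used in our proofs.

## 3. The FedUMF Algorithm

### 3.1. The FL Model

We work in the setting analyzed in [2], with equal dataset sizes and one local SGD step per round. The objective is
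$$\ell(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \theta\in\mathbb R^d,$$
where $n\ge2$ and each $\ell_i$ is differentiable. In round $t$, client $i$ draws a sample $\xi_t^i$, which gives an unbiased estimate $\tilde\nabla\ell_i(\theta;\xi_t^i)$ of $\nabla\ell_i(\theta)$. The samples of different rounds are independent. The selected sets $S_1,S_2,\dots$ are uniformly random $M$-element subsets of $[n]$, independent of each other and of the samples. The initial model $\theta_1$ is fixed.

### 3.2. Algorithm Description

Let $\eta_t$ be the step size and $\alpha\in(0,1]$ the fusion coefficient. For every client $i$, define the stored term, the fused model and the fresh gradient by
$$b_t^i=\alpha\,\mathbf 1\{i\notin S_{t-1}\}\,\tilde\nabla\ell_i(\theta_{t-1};\xi_{t-1}^i),\qquad y_t^i=\theta_t-\eta_tb_t^i,\qquad h_t^i=\tilde\nabla\ell_i(y_t^i;\xi_t^i),$$
with $b_1^i=0$. Each selected client takes an SGD step from its fused model, and the server averages the results:
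$$\theta_{t+1}=\frac1M\sum_{i\in S_t}\big(y_t^i-\eta_th_t^i\big).\tag{1}$$
This is Algorithm 1 of [2] with one local step. Indeed, a client outside $S_{t-1}$ does not fuse in round $t-1$, so the gradient it stores is evaluated at $\theta_{t-1}$.

## 4. Analysis of Convergence

### 4.1. Strongly Convex Loss Function

The assumptions of [2] are as follows, for every $i\in[n]$ and with $L,\mu,\sigma>0$.

**Assumption 1.** *The gradient $\nabla\ell_i$ is $L$-Lipschitz.*

**Assumption 2.** *The function $\ell_i$ is $\mu$-strongly convex: $\ell_i(x')\ge\ell_i(x)+\langle\nabla\ell_i(x),x'-x\rangle+\frac\mu2\|x'-x\|^2$ for all $x,x'$.*

**Assumption 3.** *For every $t$ and $x\in\{\theta_t,y_t^i\}$, we have $\mathbb E\|\tilde\nabla\ell_i(x;\xi_t^i)\|^2\le\sigma^2$.*

In [2], the first two assumptions are written as inequalities for stochastic gradients, which imply the forms above on taking expectations. The third is imposed there on all of $\mathbb R^d$. A global bound of that kind is incompatible with strong convexity [9]. Following [3,5], we therefore require it only along the iterates, which is where [2] uses it. Assumption 1 is not needed in this subsection.

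Fix a round $t$. Let $I$ be a uniformly random client, independent of everything else, and write $b,y,h$ for $b_t^I,y_t^I,h_t^I$. The set $S_t$ is independent of $\theta_t$ and of all the vectors $b_t^i,y_t^i,h_t^i$. In expectation, averaging a function of these vectors over $i\in S_t$ is thus the same as evaluating it at $i=I$.

By Assumption 3 and Jensen's inequality, each of $b$, $h$ and $\nabla\ell_I(\theta_t)$ has second moment at most $\sigma^2$. Applying Jensen's inequality to (1) then gives
$$\mathbb E\|\theta_{t+1}-\theta_t\|^2\le\eta_t^2\,\mathbb E\|b+h\|^2\le4\eta_t^2\sigma^2.\tag{2}$$
In particular, all iterates have finite second moments.

Now take $\eta_t=1/(\mu t)$. Translate the minimizer $\theta^*$ of $\ell$ to the origin, and put $a_t=\mathbb E\|\theta_t\|^2$. We prove one lemma for each of the client's two steps.

**Lemma 1** (fusion step)**.** *Under Assumptions 2 and 3, for $t\ge2$,*
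$$\mathbb E\|y\|^2\le a_t+5\eta_t\eta_{t-1}\sigma^2.$$

**Proof.** The client $I$, the set $S_{t-1}$, the samples of round $t-1$ and the model $\theta_{t-1}$ are independent. Hence
$$\mathbb E[b\mid\theta_{t-1}]=\beta\,\nabla\ell(\theta_{t-1}),\qquad\text{where }\beta=\alpha(1-M/n)\ge0.\tag{3}$$
Since $\ell$ is convex and minimized at $0$, this gives $\mathbb E\langle b,\theta_{t-1}\rangle\ge0$. By Cauchy–Schwarz and (2),
$$\mathbb E\langle b,\theta_t\rangle\ge\mathbb E\langle b,\theta_t-\theta_{t-1}\rangle\ge-2\eta_{t-1}\sigma^2.$$
Therefore $\mathbb E\|\theta_t-\eta_tb\|^2\le a_t+4\eta_t\eta_{t-1}\sigma^2+\eta_t^2\sigma^2$, and the claim follows from $\eta_t\le\eta_{t-1}$. □

**Lemma 2** (SGD step)**.** *Under Assumptions 2 and 3,*
$$\mathbb E\|y-\eta_th\|^2\le\Big(1-\frac1t\Big)\mathbb E\|y\|^2-\frac{a_t}t+3\eta_t^2\sigma^2.$$

**Proof.** Strong convexity at $y$, followed by convexity at $\theta_t$, gives
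$$\langle\nabla\ell_I(y),y\rangle-\frac\mu2\|y\|^2\ \ge\ \ell_I(y)-\ell_I(0)\ \ge\ \ell_I(\theta_t)-\ell_I(0)-\eta_t\langle\nabla\ell_I(\theta_t),b\rangle.$$
Since $I$ is independent of $\theta_t$, we have $\mathbb E[\ell_I(\theta_t)-\ell_I(0)]=\mathbb E[\ell(\theta_t)-\ell(0)]\ge\frac\mu2a_t$. Taking expectations, using the unbiasedness of $h$ and applying Cauchy–Schwarz to the last term, we get
$$\mathbb E\langle h,y\rangle\ge\frac\mu2\,\mathbb E\|y\|^2+\frac\mu2\,a_t-\eta_t\sigma^2.$$
Substitute this into $\mathbb E\|y-\eta_th\|^2\le\mathbb E\|y\|^2-2\eta_t\mathbb E\langle h,y\rangle+\eta_t^2\sigma^2$ and use $\mu\eta_t=1/t$. □

The main theorem now follows. Inequality (5) is the conclusion of [2, Theorem 1].

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $\eta_t=1/(\mu t)$. Then*
$$\mathbb E\|\theta_t-\theta^*\|^2\le\frac{8\sigma^2}{\mu^2t}\qquad\text{for all }t\ge3.\tag{4}$$
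*Moreover, there is a constant $t_0$ such that, for all $t>t_0$,*
$$\mathbb E\|\theta_t-\theta^*\|^2\le\frac{t_0}t\,\mathbb E\|\theta_{t_0}-\theta^*\|^2+\frac{2C_0}{t-1}+\frac{C_1}t,\tag{5}$$
*where, for any $L\ge0$,*
$$C_0=\frac{4M(n-M)L^2\sigma^2}{n\mu^2},\qquad C_1=\frac{\sigma^2}{\mu^2}\left[\frac{L^2M(n-M)}n+\frac{(n+M)^2}{n^2}+\frac{(n-M)(n+3M)}{M(n-1)n}\right].$$

**Proof.** Put $B=8\sigma^2/\mu^2$. Jensen's inequality in (1) gives $a_{t+1}\le\mathbb E\|y-\eta_th\|^2$. Since $(1-1/t)\eta_{t-1}=\eta_t$, the two lemmas yield
$$a_{t+1}\le\Big(1-\frac2t\Big)a_t+\frac B{t^2}\qquad(t\ge2).$$
The case $t=2$ gives $a_3\le B/4$. If $t\ge3$ and $a_t\le B/t$, then $a_{t+1}\le B(t-1)/t^2\le B/(t+1)$. This proves (4).

Thus $\sup_{t\ge3}ta_t$ is finite, and we can choose $t_0\ge3$ so that $t_0a_{t_0}$ is within $\sigma^2/\mu^2$ of this supremum. As $C_1\ge\sigma^2/\mu^2$, we have $ta_t\le t_0a_{t_0}+C_1$ for every $t>t_0$. This proves (5), even without the term in $C_0$. □

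**Remark 1.** Like the statement in [2], Theorem 1 does not specify $t_0$, and the choice above depends on the problem instance. If $L^2M(n-M)\ge n$, then $2C_0+C_1\ge B$, so (4) shows that every $t_0\ge2$ works. If the clients sample independently of each other and Assumption 1 holds, Appendix A shows that every $t_0\ge c(L/\mu)^2$ works, where $c$ is an absolute constant.

**Remark 2.** The model $\theta_t$ depends on $S_{t-1}$, which is why (3) conditions on $\theta_{t-1}$. The steps marked (a) in Equations (13) and (14) of [2] replace the indicator of $S_t\cap S_{t-1}^c$ by its mean inside expressions containing $\theta_t$, and so overlook this dependence. Lemma 1 accounts for it.

### 4.2. Non-Convex Loss Function

Relations (2) and (3) use neither convexity nor the choice of step size. They can therefore be inserted into the usual descent argument [10].

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $\ell\ge\ell^*$, and let $\eta_t=\eta=1/(L\sqrt T)$. Then*
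$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(\theta_t)\|^2\le\frac{L(\ell(\theta_1)-\ell^*)+5\sigma^2}{\sqrt T}.$$

**Proof.** Write $g_t=\nabla\ell(\theta_t)$, so that $\mathbb E\|g_t\|^2\le\sigma^2$. Since $\|\nabla\ell_I(y)-\nabla\ell_I(\theta_t)\|\le L\eta\|b\|$, we have $\mathbb E\langle g_t,h\rangle\ge\mathbb E\|g_t\|^2-L\eta\sigma^2$. For $t\ge2$, (3) and (2) give $\mathbb E\langle g_t,b\rangle\ge\mathbb E\langle g_t-g_{t-1},b\rangle\ge-2L\eta\sigma^2$, while $b=0$ for $t=1$. By smoothness and (2),
$$\mathbb E\ell(\theta_{t+1})-\mathbb E\ell(\theta_t)\le-\eta\,\mathbb E\langle g_t,b+h\rangle+2L\eta^2\sigma^2\le-\eta\,\mathbb E\|g_t\|^2+5L\eta^2\sigma^2.$$
Sum over $t$ and divide by $\eta T$. □

**Remark 3.** The companion result [2, Theorem 2] has $2L$ in place of $L$, and a constant $D\ge\big(\frac{5LM(n-M)}{2n}+\frac12\big)\sigma^2$ in place of $5\sigma^2$. Our bound implies it whenever $D\ge5\sigma^2$, for example when $LM(n-M)\ge2n$. We make no claim about that result for smaller $D$.

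## 5. Conclusions

For a single random client, a round of FedUMF is a stale gradient step followed by a fresh one. The first increases the mean squared error by at most $O(\eta_t^2\sigma^2)$, and the second contracts it as in ordinary SGD. These two facts prove the main theorem of [2], and they show that its rate requires neither smoothness nor constants that grow with the number of clients.

## Appendix A. A Starting Round Depending Only on $L/\mu$

This appendix proves the last assertion of Remark 1.

**Proposition A1.** *Let Assumptions 1–3 hold, let $\eta_t=1/(\mu t)$, and let all the samples $\xi_t^i$ be independent. There is an absolute constant $c$ such that (5) holds whenever $t>t_0\ge c\kappa^2$, where $\kappa=L/\mu$.*

**Proof.** Put $p=M/n$ and $K=1+1/M$. Since $\mu^2C_1/\sigma^2\ge1+2p+(1-p)/M\ge K$, it suffices to prove $ta_t\le\max\{t_0a_{t_0},K\sigma^2/\mu^2\}$. Replacing $\ell_i(\theta)$ by $\mu\sigma^{-2}\ell_i(\theta^*+\sigma\theta/\mu)$, we may assume for this purpose that $\theta^*=0$, $\mu=\sigma=1$ and $L=\kappa\ge1$.

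Let $t\ge5\kappa^2$ and $\varepsilon=\kappa/\sqrt t$. All implied constants below are absolute. Write
$$u_i=\nabla\ell_i(0),\qquad v_s^i=b_s^i+h_s^i,\qquad G_s=\frac1M\sum_{i\in S_s}v_s^i,\qquad w_s^i=1+\alpha\mathbf 1\{i\notin S_{s-1}\},$$
so that $\theta_{s+1}=\theta_s-G_s/s$.

By (4), each point $x\in\{\theta_s,y_s^i\}$ with $t-2\le s\le t$ satisfies $\mathbb E\|x\|^2=O(1/t)$. The stochastic gradient of client $i$ at $x$ is the sum of three terms: $u_i$, the difference $\nabla\ell_i(x)-u_i$ with second moment $O(\varepsilon^2)$, and a sampling noise with second moment at most $1$. In particular, $\|u_i\|=O(1)$. Conditionally on all the selected sets, the noises have mean zero, and those of different clients are orthogonal. Hence, for $i\ne j$,
$$\begin{aligned}
\mathbb E\langle v_t^i,v_t^j\rangle&=\mathbb E[w_t^iw_t^j]\,\langle u_i,u_j\rangle+O(\varepsilon),\\
\mathbb E\langle\tilde\nabla\ell_i(\theta_{t-1};\xi_{t-1}^i),v_{t-1}^j\rangle&=\mathbb E[w_{t-1}^j]\,\langle u_i,u_j\rangle+O(\varepsilon).
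\end{aligned}$$
Let $P$ and $Q$ be the averages of these two quantities over ordered pairs $i\neq j$. The coefficients on the right are positive and do not depend on the pair. Also $\sum_{i\ne j}\langle u_i,u_j\rangle\le0$, because $\sum_iu_i=0$. Thus $P,Q\le O(\varepsilon)$.

Averaging over $S_t$ and using $\mathbb E\|b\|^2\le\beta$, we obtain
$$\mathbb E\|G_t\|^2=\frac{\mathbb E\|b+h\|^2}M+\Big(1-\frac1M\Big)P\le\frac{(1+\sqrt\beta)^2}M+O(\varepsilon)\le\frac{3(1+2\beta)}{2M}+O(\varepsilon).$$
Averaging over $S_{t-1}$ gives $\mathbb E\langle b,G_{t-1}\rangle=\beta Q$. By (2) and (4), $|a_t-a_{t-1}|=O(t^{-3/2})$. So (3) and strong convexity yield
$$\mathbb E\langle b,\theta_t\rangle\ge\beta a_{t-1}-\frac{\beta Q}{t-1}\ge\beta a_t-O(\varepsilon/t).$$
Smoothness and strong convexity give $\mathbb E\langle h,\theta_t\rangle\ge a_t-\kappa\sqrt{a_t}/t\ge a_t-O(\varepsilon/t)$.

Insert these three bounds into $a_{t+1}=a_t-\frac2t\mathbb E\langle b+h,\theta_t\rangle+t^{-2}\mathbb E\|G_t\|^2$. Since $K\ge\frac3{2M}+\frac12$, the error terms are absorbed once $t\ge c\kappa^2$ for a sufficiently large absolute constant $c\ge5$. For such $t$,
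$$a_{t+1}\le\Big(1-\frac{2+2\beta}t\Big)a_t+\frac{(1+2\beta)K}{t^2}.$$
With $R=\max\{t_0a_{t_0},K\}$, the bound $a_t\le R/t$ implies $a_{t+1}\le R(t-1)/t^2\le R/(t+1)$. Induction from $t_0$ completes the proof. □
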